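\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\FF}{\mathbb F}
\newcommand{\G}{\mathcal G}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{Hausdorff Content and the Sharp Sample Size for Model Selection in Additive Models with a Diverging Number of Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Criteria of BIC type are known to be consistent in ultra-high dimensional additive models with a bounded number of smooth components. We determine, including the leading constant, how many observations are needed when the number $s$ of components diverges. The components are uniformly bounded, have norms bounded below, and lie in a fixed totally bounded set; their class is otherwise arbitrary. We assume $s=o(p)$, noise variance $1\le\sigma^2=o(s)$, and a design condition satisfied by well-conditioned Gaussian copulas. The critical sample size $n^*$ is the exponent at which a truncated Hausdorff content of the class falls to $(s/p)^s$. With $(1+\eta)n^*$ observations, a BIC-type criterion misclassifies $o(s)$ variables. With $(1-\eta)n^*$ observations and Gaussian noise, any method selecting $O(s)$ variables finds only $o(s)$ relevant ones in the worst case. Exact selection has the same threshold if $s\le p^\theta$ with $\theta<1$ and the maximal correlations are diagonally dominant. For convex classes, $n^*$ is asymptotically an explicit transform of the metric entropy. Without convexity that formula can be wrong by an unbounded factor.

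\textbf{Keywords:} All-or-nothing transition; Bayesian information criterion (BIC); Hausdorff content; Metric entropy; Variable selection.
\end{abstract}

\section{Introduction}
In many studies it is cheap to record another covariate and expensive to recruit another subject. When $s$ out of $p$ covariates affect the response, a basic question is therefore how large the sample size $n$ must be before they can be found. A consistency theorem for one procedure gives a sufficient sample size. It does not say how much of that sample is demanded by the problem itself.

For linear models much is known. The BIC of Schwarz (1978) remains consistent in high dimensions once its penalty is enlarged (Chen and Chen, 2008; Wang et al., 2009), and limits for arbitrary procedures were studied by Wainwright (2009) and Scarlett and Cevher (2017). Reeves et al.\ (2019) proved that recovery passes from nothing to almost everything at $n=2s\log(p/s)/\log(1+s/\sigma^2)$. Their theorem is for independent Gaussian covariates, $s\le p^{1/2-\delta}$, large $s/\sigma^2$, and nonzero coefficients known to equal one.

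In the additive model (Stone, 1985) the effects are unknown functions. Huang et al.\ (2010) proved selection consistency of the adaptive group LASSO. Lian (2011), our starting point, proved it for a BIC-type criterion when $s$ is bounded, the smoothness $d$ is known, and $\log p=o(n^{2d/(2d+1)})$. Wahl (2014) allows $s$ to diverge; for signals and noise of constant size his sufficient condition is $n\gtrsim s^{1+1/(2d)}\log^4p$. Sharp selection boundaries exist in the white noise model (Butucea and Stepanova, 2017), but there the components are observed separately and do not mask one another. For regression, estimation rates are known up to constants (Raskutti et al., 2012), and Zhang et al.\ (2026) attain them adaptively with a criterion based on code lengths. None of these results gives the sharp sample size for additive regression, or says which feature of a class of functions determines it.

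In this paper we answer both questions for bounded components of non-vanishing size, when $p/s$ and $s/\sigma^2$ diverge. No upper limit is placed on $p$, and the covariates may be dependent, subject to condition (c1) below. Cover the class of possible $s$-tuples of components by balls of radii $r_i\ge\sigma/\sqrt s$. The critical sample size $n^*$ is the infimum of the exponents $\kappa$ for which some cover has
\[\sum_i r_i^\kappa\le (s/p)^s .\]
Above $n^*$, a BIC-type criterion finds all but a vanishing fraction of the relevant variables. Below it, with Gaussian noise, even screening fails. The threshold is the same for every design satisfying (c1). If the components range over a convex set with metric entropy $H$, then
\[n^*\sim s\inf_{\sigma/\sqrt s\le r<1}\frac{\log(p/s)+H(r)}{\log(1/r)} .\]
For $s=p^\theta$ and fixed $\sigma$, this is of order $s$ for polynomials of fixed degree, $s\sqrt{\log p}$ for analytic functions, and $s\log p/\log\log p$ for H\"older, monotone or convex functions. The constants are explicit in each case.

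Several ideas are borrowed. Penalizing by code length follows Barron and Cover (1991). The ratio of a code length to $\log(1/r)$ appears in Jalali and Maleki (2016) as a sufficient number of Gaussian linear measurements, and notions of dimension give the limits of analog compression in Wu and Verd\'u (2010). Our lower bound combines a second moment estimate of mutual information, in the spirit of Reeves et al.\ (2019), with Frostman's lemma and the energy method for projections (Mattila, 1995, Chapters 8 and 9).

\section{Bayesian Information Criterion for General Classes of Components}
We observe $n$ independent copies of $(Y,X)$, where $X\in[0,1]^p$ and
\[Y=\mu_0+\sum_{j=1}^pf_{0j}(X_j)+\epsilon .\]
Constants can be moved into $\mu_0$, so we use the seminorm $\|h\|^2=\int_0^1(h-\int_0^1h)^2$. The nonzero components are indexed by an unknown set $S_0$ of size $s$. The loss of a fit $g=(g_1,\ldots,g_p)$ is
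\[V(g)=\sum_{j=1}^p\|g_j-f_{0j}\|^2 .\]

A \emph{dictionary} consists, for each $0\le m\le p$, of a countable set $\G_m$ of $m$-tuples of functions bounded by one, together with code lengths $\ell$ such that $\sum_{g\in\G_m}e^{-\ell(g)}\le1$. A \emph{candidate} $g$ is obtained by choosing $S\subseteq\{1,\ldots,p\}$, placing a member of $\G_{|S|}$ on $S$ in increasing order, and setting the other components to zero. Define
\begin{align*}
RSS(g)&=\min_\mu\sum_{i=1}^n\Big(Y_i-\mu-\sum_jg_j(X_{ij})\Big)^2,\\
\Lambda(g)&=|S|\log(e^2p/|S|)+\ell(g),
\end{align*}
where the first term of $\Lambda$ is zero for empty $S$, and
\begin{equation}\label{bic}
BIC(g)=\log\Big(1+\frac{RSS(g)}n\Big)+\frac{2\Lambda(g)}{n-1}.
\end{equation}
Since $\binom pm\le(ep/m)^m$, the sum of $e^{-\Lambda(g)}$ over all candidates is less than $2$. In particular, only finitely many candidates have $BIC$ below a given level, so a minimizer $\hat g$ exists. The selected model is $\hat S=\{j:\|\hat g_j\|\ge\rho/2\}$, with $\rho$ as in (c3) below. The search needs no upper bound on the model size.

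We consider sequences of problems satisfying the following conditions. The constants $B\ge1$ and $\rho>0$ and the set $\F$ are fixed, and everything else may vary.
\begin{itemize}
\item[(c1)] Each $X_j$ has a density between $1/B$ and $B$. For all measurable $h_1,\ldots,h_p$ bounded by $2$, writing $h(X)=\sum_jh_j(X_j)$ and $v=\sum_j\|h_j\|^2$,
\[\Var\,h(X)\le Bv,\qquad \sup_zP(|h(X)-z|\le1)\le B/\sqrt v .\]
\item[(c2)] The noise is independent of $X$, with mean zero and variance at most $\sigma^2$, where $\sigma\ge1$.
\item[(c3)] $\F$ is a totally bounded subset of $L_2[0,1]$ whose members are bounded by one, and $\F_\rho=\{f\in\F:\|f\|\ge\rho\}$. The tuple $(f_{0j})_{j\in S_0}$, listed in increasing order of $j$, belongs to a given nonempty set $\FF\subseteq\F_\rho^s$.
\item[(c4)] $p/s\to\infty$ and $s/\sigma^2\to\infty$.
\end{itemize}

No structure is required of $\FF$. It may impose different smoothness on different components, shape restrictions, or constraints linking the components. Condition (c2) asks for two moments only. Condition (c1) says that an additive function spreads out as a sum of independent terms would. Its two inequalities are preserved, up to the value of $B$, on passing to a law with bounded density relative to the original one. The next result provides examples, including independent covariates.

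\begin{prop}\label{prop:design}
Suppose $X$ has a Gaussian copula, and that the eigenvalues of its correlation matrix and the marginal densities all lie in $[1/B_0,B_0]$. Then (c1) holds with $B$ depending only on $B_0$.
\end{prop}

Our first theorem shows that the value of the criterion is an upper confidence bound for the logarithm of the loss.

\begin{thm}\label{thm:cert}
Assume (c1), (c2), $n\ge2$ and $|f_{0j}|\le1$ for all $j$. For any dictionary, with probability at least $1-2\cdot4^{1-n}$,
\[V(g)\le(32eB)^2\exp\{BIC(g)\}\quad\text{for all candidates }g.\]
\end{thm}

The bound is simultaneous, so it applies to a candidate found by any algorithm, for example by rounding the estimators on a penalized solution path. The penalty enters it as an exponential factor, as in the ultra-high dimensional linear theory of Verzelen (2012).

To define the critical sample size, put
\[L=\log(p/s),\qquad r_0=\sigma/\sqrt s,\qquad t_0=\log(1/r_0),\]
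and let $D(f,g)^2=s^{-1}\sum_{l=1}^s\|f_l-g_l\|^2$ for $s$-tuples $f,g$. A \emph{cover} is a finite family of closed $D$-balls whose union contains $\FF$, with radii $r_i\ge r_0$ and with centers whose entries are bounded by one. Set
\begin{equation}\label{nstar}
n^*=\inf\Big\{\kappa>0:\ \text{some cover has }\sum_ir_i^\kappa\le e^{-sL}\Big\}.
\end{equation}
The infimum of $\sum_ir_i^\kappa$ over covers is the $\kappa$-dimensional Hausdorff content of $\FF$, truncated at the noise level. A cover as in (\ref{nstar}) has all radii below one, so it serves for every larger $\kappa$ as well.

Let $H(r)$ be the logarithm of the smallest number of closed $\|\cdot\|$-balls of radius $r$, centered in $\F$, that cover $\F$. Every cover has $\sum_ir_i^\kappa\ge r_0^\kappa$, and products of $r$-nets of $\F$ give covers. Hence
\begin{equation}\label{sandwich}
\frac{sL}{t_0}\le n^*\le n^\circ:=s\inf_{r_0\le r<1}\frac{L+H(r)}{\log(1/r)} .
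\end{equation}
Taking $r$ fixed and arbitrarily small shows that $n^\circ=o(sL)$. With $\omega=sL/n^*$ we therefore have
\begin{equation}\label{omega}
n^*\to\infty,\qquad\omega\to\infty,\qquad\omega\le t_0\le\tfrac12\log s .
\end{equation}
So $n^*$ is of smaller order than $s\log(p/s)$, the sample size on which restricted isometry arguments rely.

Call a dictionary \emph{efficient} if there is a sequence $\kappa=(1+o(1))n^*$ such that each $f\in\FF$ has some $g\in\G_s$ with
\begin{equation}\label{eff}
sL+\ell(g)\le\kappa\log(1/r),\qquad r=\max\{D(f,g),r_0\}.
\end{equation}
One always exists: take the centers of a cover for $\kappa=n^*+1$, with code lengths $\kappa\log(1/r_i)-sL$. This construction uses $\FF$ and $\sigma$. Section 3 gives dictionaries that need less knowledge.

\begin{thm}\label{thm:main}
Assume (c1)--(c4) and fix $\eta\in(0,1)$.
\begin{itemize}
\item[(i)] If $n\ge(1+\eta)n^*$ and the dictionary is efficient, then with probability tending to one, uniformly over the models satisfying the conditions,
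\[V(\hat g)\le se^{-\eta\omega},\qquad|\hat S\,\triangle\,S_0|\le4\rho^{-2}se^{-\eta\omega}=o(s).\]
\item[(ii)] Suppose $n\le(1-\eta)n^*$ and $\epsilon\sim N(0,\sigma^2)$. For every design satisfying (c1) there is a prior on the regression functions allowed by (c3) under which
\[E|\tilde S\cap S_0|=o(s),\qquad EV(\tilde g)\ge(1-o(1))EV(0),\]
for every selector $\tilde S$ with $|\tilde S|\le s(p/s)^{1-\eta}$ and every estimator $\tilde g$. These procedures may use $s$, $\sigma$, $\FF$ and the law of $X$.
\end{itemize}
\end{thm}

Below $n^*$, then, no estimator improves to first order on the zero function. Moreover, a screening step that reduces the dimension by any fixed power of $p/s$ discards almost all relevant variables.

For weakly dependent covariates the remaining $o(s)$ errors can be removed at the same threshold. Let $\varrho_{jk}$ be the maximal correlation of $X_j$ and $X_k$. For a Gaussian copula it is the absolute value of the latent correlation.

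\begin{thm}\label{thm:exact}
Assume (c1)--(c4), $s\le p^\theta$ and $\max_k\sum_{j\ne k}\varrho_{jk}\le\gamma$, for fixed $\theta,\gamma<1$. If $n\ge(1+\eta)n^*$ for a fixed $\eta\in(0,1)$, there is a selector $\check S$ such that, uniformly over these models,
\[P(\check S=S_0)\to1 .\]
It minimizes (\ref{bic}) with an efficient dictionary and then makes a bounded number of componentwise updates on held-out data.
\end{thm}

By Theorem \ref{thm:main}(ii), $n^*$ is thus the sharp threshold for selection consistency under these assumptions.

\section{Bayesian Information Criterion for Convex Classes and Spline Estimators}
Definition (\ref{nstar}) allows balls of unequal radii. For convex classes this freedom gains nothing to first order.

\begin{thm}\label{thm:convex}
Assume (c3) and (c4) with $\FF=\F_\rho^s$. If $\F$ is convex and contains a function of norm greater than $\rho$, then $n^*\sim n^\circ$.
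\end{thm}

\begin{cor}\label{cor:rates}
Under the assumptions of Theorem \ref{thm:convex}, the following hold, where the conditions on $H$ refer to $r\to0$ and $k,\beta,d$ are positive constants.
\begin{itemize}
\item[(a)] If $H(r)\sim k\log(1/r)$, then $n^*\sim s(k+L/t_0)$.
\item[(b)] If $H(r)\sim\beta\log^2(1/r)$, then $n^*\sim s(L/t+\beta t)$ with $t=\min\{t_0,\sqrt{L/\beta}\}$.
\item[(c)] If $\log H(r)\sim d^{-1}\log(1/r)$, then $n^*\sim sL/\min\{t_0,d\log L\}$.
\end{itemize}
\end{cor}

The table gives examples for $s=p^\theta$ with $0<\theta<1$ and fixed $\sigma$. All functions are bounded by one. The entropies are classical; see Kolmogorov and Tikhomirov (1959), van der Vaart and Wellner (1996) and Guntuboyina and Sen (2013).
\begin{center}
\begin{tabular}{ll}
Class $\F$ & $n^*/s$, to first order\\\hline
Polynomials of degree at most $k$ & $k+2(1-\theta)/\theta$\\
$\sum_{k\ge1}a_k\cos(\pi kx)$ with $|a_k|\le(e^\tau-1)e^{-\tau k}$ & $\sqrt{2L/\tau}$\\
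H\"older ball of order $d$ & $L/(d\log L)$\\
Convex functions & $L/(2\log L)$\\
Nondecreasing functions & $L/\log L$
\end{tabular}
\end{center}
In the first two rows, describing the functions costs as much, in order of magnitude, as locating the variables. For analytic functions the two costs are asymptotically equal at the optimal resolution.

In the setting of Theorem \ref{thm:convex}, the criterion need not know $s$ or $\sigma$. Let $\G_m$ contain, for each $k\ge1$, the $m$-tuples from a minimal $2^{-k}$-net of $\F$, with $\ell=mH(2^{-k})+2\log(k+1)$. A near-minimizer $r$ in (\ref{sandwich}) tends to zero. Choosing $k$ with $r\le2^{-k}<2r$ verifies (\ref{eff}), because $H(2^{-k})\le H(r)$, $k\log2\sim\log(1/r)$ and $\log(k+1)=o(sL)$.

For H\"older balls the smoothness need not be known either. Take all splines of any order $q$, with equally spaced knots and any number $K$ of B-splines, whose coefficients lie in $m^{-1}\mathbb Z\cap[-m,m]$ for some integer $m\ge1$. Clip them to $[-1,1]$ and assign the code length
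\[K\log(2m^2+1)+2\log\{(q+1)(K+1)(m+1)\},\]
adding code lengths over the entries of a tuple. By spline approximation (de Boor, 2001), accuracy $r$ on a H\"older ball of order $d$ is reached with $q$ fixed, $K=O(r^{-1/d})$ and $m=O(1/r)$. For $r=\max\{r_0,(L/\log^2L)^{-d}\}$, the code length per component is $O(L/\log L)$, while $\log(1/r)\sim\min\{t_0,d\log L\}$. By Corollary \ref{cor:rates}(c), this single dictionary is efficient for every $d>0$.

Finally, convexity cannot be dropped from Theorem \ref{thm:convex}, even in a linear model.

\begin{prop}\label{prop:nonconvex}
Let $\F=\{x\mapsto(1-\frac1{2k})x:k=1,2,\ldots,\infty\}$, $\rho=1/7$, $\FF=\F^s$, $\sigma=1$ and $p=\lceil s\log s\rceil$. As $s\to\infty$, $n^\circ\sim s/2$ but $n^*=o(s)$.
\end{prop}

\section{Conclusion and Discussion}
Under (c1)--(c4), one geometric quantity determines the sample size at which selection becomes possible, and a BIC-type criterion attains it. The logarithm of the residual sum of squares is the natural measure of fit here: a fit of relative accuracy $r$ earns $n\log(1/r)$, which must pay for naming the variables and describing the functions.

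Lian (2011) asked for a data-driven choice of the number of knots. The spline dictionary provides one for each component. Its optimality concerns the sample size for selection; we do not claim that it yields $K\sim n^{1/(2d+1)}$.

The threshold results do not cover bounded $s$, bounded $s/\sigma^2$, or vanishing noise. Exact selection is proved only under the extra assumptions of Theorem \ref{thm:exact}. Minimizing (\ref{bic}) is an exhaustive search, and we do not know whether a polynomial time method can reach $n^*$.

\section*{Appendix: Proofs}
Throughout, $C$ is a positive constant that depends only on fixed quantities and may change from line to line. We begin with two lemmas.

\begin{lem}\label{lem:ball}
Let $h$ and $v$ be as in (c1), let $\zeta$ be independent of $X$, and let $u\ge1$. Then
\[E\exp\{-(h(X)+\zeta)^2/(4u^2)\}\le4Bu/\sqrt v .\]
\end{lem}
\textit{Proof.} By (c1) and conditioning on $\zeta$, each interval $[2k,2k+2]$ has probability at most $B/\sqrt v$ under the law of $h(X)+\zeta$. The maxima of $e^{-x^2/(4u^2)}$ on these intervals sum to $2\sum_{k\ge0}e^{-k^2/u^2}\le2+\sqrt\pi u\le4u$.\hfill$\Box$

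\medskip
The second is a version of Frostman's lemma with a smallest scale.

\begin{lem}\label{lem:frost}
If $0<\kappa<n^*$, there are a finite set $\FF'\subseteq\FF$ and a probability measure $\nu$ on it such that
\[\nu\{f':D(f,f')\le r\}\le(8r)^\kappa e^{sL}\qquad(f\in\FF',\ r\ge r_0).\]
\end{lem}
\textit{Proof.} Let $\FF'\subseteq\FF$ be a finite $r_0$-net. Consider the finitely many balls in $\FF'$ with radii $r_0,2r_0,4r_0,\ldots$, ending at the first radius that exceeds the diameter. Among measures on $\FF'$ that give each such ball of radius $r$ mass at most $r^\kappa$, let $\nu_0$ have the largest total mass. It exists by compactness. Call a ball tight if its constraint is an equality. Every point lies in a tight ball, since otherwise its mass could be increased.

Go through the tight balls in order of decreasing radius, keeping each one that is disjoint from those already kept. Let $r_i$ be the radii kept. Every tight ball meets a kept ball of at least its own radius. Hence the balls of radii $3r_i$ cover $\FF'$, and those of radii $4r_i$ cover $\FF$. As $\kappa<n^*$,
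\[e^{-sL}<\sum_i(4r_i)^\kappa\le4^\kappa\nu_0(\FF').\]
By rounding the radius up, any ball of radius $r\ge r_0$ centered in $\FF'$ has $\nu_0$-mass at most $(2r)^\kappa$. Take $\nu=\nu_0/\nu_0(\FF')$.\hfill$\Box$

\medskip
\textbf{Proof of Proposition \ref{prop:design}.} Write $X_j$ as an increasing function of $Z_j$, where $Z\sim N(0,\Sigma)$. The density bounds give $\|h_j\|^2/B_0\le\Var\,h_j(X_j)\le B_0\|h_j\|^2$. For any Gaussian vector $W$ with correlation matrix $R$,
\begin{equation}\label{hermite}
\Var\sum_ju_j(W_j)\le\lambda_{\max}(R)\sum_j\Var\,u_j(W_j);
\end{equation}
see Guo and Zhang (2022). Indeed, the left side is $\sum_{k\ge1}a_k^TR^{\circ k}a_k$, where $a_k$ collects the $k$th Hermite coefficients, and $(\lambda_{\max}(R)I-R)\circ R^{\circ(k-1)}$ is positive semidefinite by the Schur product theorem. This proves the variance bound.

For the other bound we may assume $v\ge1$. Let $c=1/(2B_0)$ and write $Z=W+\sqrt c\,\xi$, with independent $W\sim N(0,\Sigma-cI)$ and $\xi\sim N(0,I)$. Given $W$, the $X_j$ are independent. Put $v_j=\Var(h_j(X_j)\mid W_j)\le4$ and $N=\sum_jv_j$. The correlation of $Z_j$ and $W_j$ is $\sqrt{1-c}$, so the Hermite expansion gives $Ev_j\ge c\,\Var\,h_j(X_j)$. Thus $EN\ge cv/B_0$. By (\ref{hermite}), $\Var\,N\le2B_0\sum_jEv_j^2\le8B_0^2v$, and so $P(N<cv/(2B_0))\le C/v$. The Berry--Esseen inequality gives $P(|h(X)-z|\le1\mid W)\le C/\sqrt N$, since the summands are bounded. The two estimates prove the claim.\hfill$\Box$

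\medskip
\textbf{Proof of Theorem \ref{thm:cert}.} Fix a candidate with $V=V(g)>0$, and let $\xi_i=Y_i-\sum_jg_j(X_{ij})$. The average over $k$ of $\sum_i(\xi_i-\xi_k)^2$ equals $2RSS(g)$. So if $RSS(g)\le nu^2$, some $k$ has $\sum_{i\ne k}(\xi_i-\xi_k)^2/(4u^2)\le n/2$. Condition on observation $k$ and apply Markov's inequality and Lemma \ref{lem:ball} with $h_j=f_{0j}-g_j$. For $u\ge1$ this gives
\[P(RSS(g)\le nu^2)\le ne^{n/2}\Big(\frac{4Bu}{\sqrt V}\Big)^{n-1}\le\Big(\frac{8eBu}{\sqrt V}\Big)^{n-1}.\]
The asserted bound fails for $g$ exactly when $1+RSS(g)/n<u^2$, where
\[u=\frac{\sqrt V}{32eB}\,e^{-\Lambda(g)/(n-1)} .\]
This is impossible if $u<1$, and otherwise has probability at most $4^{1-n}e^{-\Lambda(g)}$. Sum over the candidates.\hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{thm:main}.} We treat the two sides of the threshold in turn.

\medskip
\textit{Part 1: $n\ge(1+\eta)n^*$.}

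Apply (\ref{eff}) to the true tuple and place the resulting $g$ on $S_0$. Then $V(g)\le sr^2$, $1\le\sigma^2\le sr^2$, and $\log(1/r)\ge sL/\kappa=(1+o(1))\omega$. Also
\[\Lambda(g)=sL+2s+\ell(g)\le(1+2/L)\kappa\log(1/r),\]
so the penalty of $g$ is at most $\{2/(1+\eta)+o(1)\}\log(1/r)$. By (c1) and (c2), $E\{1+RSS(g)/n\}\le(2+B)sr^2$. Hence, with probability at least $1-1/\omega$,
\[\exp\{BIC(\hat g)\}\le\exp\{BIC(g)\}\le(2+B)\,\omega s\,r^{2\eta/(1+\eta)-o(1)} .\]
Since $2\eta/(1+\eta)>\eta$ and $\omega\to\infty$, Theorem \ref{thm:cert} gives $V(\hat g)\le se^{-\eta\omega}$ with probability tending to one. Each index in $\hat S\triangle S_0$ contributes at least $\rho^2/4$ to $V(\hat g)$, which gives the second bound.

\medskip
\textit{Part 2: $n\le(1-\eta)n^*$.}

Let $\kappa=(1-\eta/2)n^*$, so that $n/\kappa\le1-\eta/2$, and take $\nu$ from Lemma \ref{lem:frost}. Form $s$ consecutive blocks of $b=\lfloor p/s\rfloor\ge e^L/2$ indices. Independently, draw $J_l$ uniformly from block $l$ for each $l$, and $F=(F_1,\ldots,F_s)$ from $\nu$. The regression function $m$ is $\sum_lF_l(X_{J_l})$ minus its mean over $X$. Write $\mathbf X,\mathbf Y$ for the data.

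Put $\alpha=\eta/8$ and fix $A\subseteq\{1,\ldots,s\}$ of size $\lceil\alpha s\rceil$. The main step is the mutual information bound
\begin{equation}\label{info}
I(J_A;\mathbf X,\mathbf Y)\le Cn .
\end{equation}
Let $(J',F')$ be a second draw, with regression function $m'$, such that $J'_A=J_A$ and everything else is independent. The sum of the squared norms of the components of $m-m'$ is
\[v=\sum_{l:J_l=J_l'}\|F_l-F_l'\|^2+\sum_{l:J_l\ne J_l'}(\|F_l\|^2+\|F_l'\|^2).\]
Therefore $v\ge sD(F,F')^2/2$ and $v\ge2\rho^2\#\{l:J_l\ne J_l'\}$.

Let $r_1=\rho\sqrt\alpha$ and $r_0\le r\le r_1$. If $v\le sr^2$, two independent events occur. The first is $D(F,F')\le\sqrt2r$. By Lemma \ref{lem:frost} and the inequality $\min(1,x)\le x^{n/\kappa}$, its probability is at most
\[\min\{1,(12r)^\kappa e^{sL}\}\le(12r)^ne^{(1-\eta/2)sL}.\]
The second is that $J$ and $J'$ differ in at most $\alpha s/2$ positions. For large $s$ they then agree in at least $(1-2\alpha)s$ positions outside $A$, which has probability at most $2^sb^{-(1-2\alpha)s}\le4^se^{-(1-\eta/4)sL}$. As $L\to\infty$, eventually
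\[P(v\le sr^2)\le(12r)^ne^{-s}\qquad(r_0\le r\le r_1).\]
Set $U=\max\{r_0,\sqrt{v/s}\}$. Splitting the range $U<r_1/2$ into at most $s$ dyadic intervals gives
\begin{equation}\label{energy}
EU^{-n}\le(2/r_1)^n+\sum_{k\ge0:\,2^{k+1}r_0\le r_1}(2^kr_0)^{-n}P(U\le2^{k+1}r_0)\le(2/r_1)^n+24^n .
\end{equation}

Let $\psi$ be the conditional density of $\mathbf Y$ given $(\mathbf X,J_A)$, a finite Gaussian mixture. Integrate the product of two Gaussian densities, and apply Lemma \ref{lem:ball} with $u=\sigma$ to each observation. With (\ref{energy}) this yields
\begin{align*}
E\psi(\mathbf Y)=E\int\psi^2&=(4\pi\sigma^2)^{-n/2}E\exp\Big\{-\sum_{i=1}^n\frac{(m-m')^2(X_{i1},\ldots,X_{ip})}{4\sigma^2}\Big\}\\
&\le\sigma^{-n}E\min\{1,4B\sigma/\sqrt v\}^n\\
&\le(4B/\sqrt s)^nEU^{-n}\le(C/\sqrt s)^n .
\end{align*}
Write $\Ent$ for differential entropy. Jensen's inequality gives
\[\Ent(\mathbf Y\mid\mathbf X,J_A)=-E\log\psi(\mathbf Y)\ge\tfrac n2\log s-Cn.\]
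On the other hand $EY_i^2\le\sigma^2+Bs\le Cs$, so $\Ent(\mathbf Y\mid\mathbf X)\le\frac n2\log s+Cn$. Since $J_A$ is independent of $\mathbf X$, subtraction proves (\ref{info}).

Let $I_l=I(J_l;\mathbf X,\mathbf Y)$. The $J_l$ are independent, so $\sum_{l\in A}I_l\le I(J_A;\mathbf X,\mathbf Y)$. Covering $\{1,\ldots,s\}$ by $\lceil1/\alpha\rceil$ sets $A$ gives $\sum_lI_l\le Cn$. Let $z_l$ be the expected number of elements of $\tilde S$ in block $l$. The variational inequality for relative entropy, applied to the function $\eta L\,1\{J_l\in\tilde S\}$, gives
\[\eta L\,P(J_l\in\tilde S)\le I_l+\log(1+e^{\eta L}z_l/b)\le I_l+e^{\eta L}z_l/b .\]
Since $\sum_lz_l\le se^{(1-\eta)L}$ and $n\le sL/\omega$,
\begin{equation}\label{list}
E|\tilde S\cap S_0|\le\frac{Cn+2s}{\eta L}\le Cs\Big(\frac1\omega+\frac1L\Big)=o(s).
\end{equation}

For estimation, let $w_j=P(j\in S_0\mid\mathbf X,\mathbf Y)$, so that $\sum_jw_j=s$. The posterior mean minimizes $EV$, and its $j$th component has norm at most $w_j$. Hence $EV(\tilde g)\ge EV(0)-E\sum_jw_j^2$. The set $\tilde S=\{j:w_j\ge e^{-(1-\eta)L}\}$ obeys the size restriction, so (\ref{list}) gives
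\[E\sum_jw_j^2\le se^{-(1-\eta)L}+E|\tilde S\cap S_0|=o(s).\]
As $V(0)\ge\rho^2s$, the proof is complete.\hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{thm:exact}.} We refine a pilot fit by medians of means on fresh data, a device used for linear models by Ndaoud and Tsybakov (2020). Write $\|h\|_k^2=\Var\,h(X_k)$. This seminorm is within a factor $\sqrt B$ of $\|h\|$. Fix an integer $T\ge1$ and $\lambda>0$ such that
\begin{equation}\label{tuning}
2\gamma^T+3B\lambda/(1-\gamma)<\rho/(2\sqrt B).
\end{equation}
Let $\bar\F$ be the closed convex hull of $\F\cup\{0\}$, which is compact. Let $\mathcal N\subseteq\bar\F$ be a finite $\delta$-net, for a small constant $\delta$ chosen below.

Hold out $\lfloor\eta n/4\rfloor$ observations and divide them evenly into $T$ batches. At least $(1+\eta/2)n^*$ observations remain. By Theorem \ref{thm:main}(i), they give a fit with $V\le se^{-\eta\omega/2}$ with probability tending to one. Each batch is used for one update. We describe an update conditionally on the current fit $g$, assuming that its components are bounded by one and that $V(g)\le Cse^{-\eta\omega/2}$.

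Put $W_k=Y-\sum_{j\ne k}g_j(X_j)$ and $m_k=E(W_k\mid X_k)$. Also put $a_k=\|f_{0k}-g_k\|_k\le2$ and $c_k=\sum_{j\ne k}\varrho_{jk}a_j\le2$. By the definition of maximal correlation, $\|m_k-f_{0k}\|_k\le c_k$. For $\phi\in\mathcal N$ consider
\[R_k(\phi)=\|m_k-\phi\|_k^2-\|m_k\|_k^2=\Var\,\phi(X_k)-2\,\mathrm{Cov}(W_k,\phi(X_k)).\]
If $\Delta$ denotes the difference between two observations, then $\frac12(\Delta\phi)^2-\Delta\phi\,\Delta W_k$ is unbiased for $R_k(\phi)$. By (c1) and (\ref{omega}), its variance is at most $C(\sigma^2+V(g))\le Cse^{-\eta\omega/2}$.

Divide the batch into $M=\lceil16\log p\rceil$ groups of disjoint pairs, and estimate $R_k(\phi)$ by the median of the group means. Since $\log p\le L/(1-\theta)$, each group has at least $s/(C\omega)$ pairs. A group mean therefore has variance at most $C\omega e^{-\eta\omega/2}\to0$, and is eventually within $\delta$ of $R_k(\phi)$ with probability at least $3/4$. By Hoeffding's inequality, all the medians are within $\delta$ of their targets, except with probability at most $p|\mathcal N|e^{-M/8}\to0$. We work on that event.

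Let $\phi_k$ minimize the estimate of $R_k$ over $\mathcal N$, and let $\phi_k^*$ be a projection of $m_k$ onto $\bar\F$ for $\|\cdot\|_k$. By convexity of $\bar\F$, the net property, and $\|m_k-\phi_k^*\|_k\le2$,
\[\|\phi_k-\phi_k^*\|_k^2\le\|m_k-\phi_k\|_k^2-\|m_k-\phi_k^*\|_k^2\le2\delta+4\sqrt B\delta+B\delta^2 .\]
Choose $\delta$ to make the right side at most $\lambda^2$. Projection is a contraction and $f_{0k}\in\bar\F$, so $\|\phi_k-f_{0k}\|_k\le c_k+\lambda$.

The update replaces $g_k$ by $\phi_k$ for every $k$ with $\|\phi_k-g_k\|>2\sqrt B\lambda$. Let $a_k'$ be the new errors. Whether or not $g_k$ is replaced,
\[a_k'\le c_k+3B\lambda\le\gamma\max_ja_j+3B\lambda .\]
If it is replaced, then $2\lambda<\|\phi_k-g_k\|_k\le a_k+c_k+\lambda$, so $a_k'\le c_k+\lambda\le a_k+2c_k$. Otherwise $a_k'=a_k$. The symmetric matrix with off-diagonal entries $\varrho_{jk}$ and zero diagonal has operator norm at most $\gamma$. Hence $\sum_k(a_k')^2\le9\sum_ka_k^2$, and the assumptions on $g$ persist through the $T$ updates.

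By (\ref{tuning}), the final fit has $\|g_k-f_{0k}\|<\rho/2$ for every $k$. So $\check S=\{k:\|g_k\|\ge\rho/2\}$ equals $S_0$.\hfill$\Box$

\medskip
\textbf{Proof of Theorem \ref{thm:convex}.} By (\ref{sandwich}), it suffices to show that, for each fixed $\alpha\in(0,1)$, eventually $n^*\ge\kappa:=(1-\alpha)^2n^\circ$.

Choose $f^\circ\in\F$ with $\|f^\circ\|>\rho$, and put $a=(\|f^\circ\|-\rho)/4$. For $1\le k\le\lceil\log_2\sqrt s\rceil$, take a maximal subset of $\F$ with pairwise distances greater than $2^{-k}$. It has at least $e^{H(2^{-k})}$ elements. Let $\Phi_k$ be uniform on it, independently over $k$, and set
\[\Phi=f^\circ+a\sum_kk^{-2}(\Phi_k-f^\circ).\]
This is a convex combination of members of $\F$, and $\|\Phi-f^\circ\|\le4a$. Hence $\Phi\in\F_\rho$. Let $F\in\FF$ consist of $s$ independent copies of $\Phi$.

Suppose some cover has $\sum_ir_i^\kappa\le e^{-sL}$. Its radii are at most $e^{-sL/n^\circ}$, which tends to zero. Consider one of its balls, with center $g$ and radius $r$, and let $k=\lceil(1-\alpha)\log_2(1/r)\rceil$. This $k$ is in the range above because $r\ge r_0$. Once $r$ is small enough, $2r/\sqrt\alpha\le ak^{-2}2^{-k}$. Given the other $\Phi_{k'}$, a ball of radius $r/\sqrt\alpha$ then contains at most one possible value of $\Phi$. Its probability is therefore at most $e^{-H(2^{-k})}\le e^{-H(r^{1-\alpha})}$.

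If $D(F,g)\le r$, at least $(1-\alpha)s$ entries satisfy $\|F_l-g_l\|\le r/\sqrt\alpha$. The definition of $n^\circ$ gives $sH(r^{1-\alpha})\ge(1-\alpha)n^\circ\log(1/r)-sL$. Thus
\[P(D(F,g)\le r)\le2^se^{-(1-\alpha)sH(r^{1-\alpha})}\le2^se^{(1-\alpha)sL}r^\kappa .\]
Summing over the cover gives $1\le2^se^{-\alpha sL}$, which is false for large $L$. So no such cover exists, and $n^*\ge\kappa$.\hfill$\Box$

\medskip
\textbf{Proof of Corollary \ref{cor:rates}.} We minimize $\{L+H(e^{-t})\}/t$ over $0<t\le t_0$. The infimum is $o(L)$, so near-minimizers tend to infinity and the asymptotic form of $H$ applies. In (a) and (b) it remains to minimize $L/t+k$ and $L/t+\beta t$, which gives the stated values.

For (c), fix $\delta\in(0,1)$. At $t=\min\{t_0,(1-\delta)d\log L\}$ we have $H(e^{-t})=o(L)$, which gives the upper bound. For $t>(1+\delta)d\log L$ we eventually have $H(e^{-t})/t\ge L$, so such $t$ are not near-minimizers. For the remaining $t$ the ratio is at least $L/\min\{t_0,(1+\delta)d\log L\}$. Let $\delta\to0$.\hfill$\Box$

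\medskip
\textbf{Proof of Proposition \ref{prop:nonconvex}.} Here $H(r)\sim\frac12\log(1/r)$ and $L=o(t_0)$, so the calculation for Corollary \ref{cor:rates}(a) gives $n^\circ\sim s/2$.

Give the function with index $k<\infty$ code length $2\log(k+1)$, and the one with $k=\infty$ code length $2$. Summing over entries defines code lengths on $\FF$ with $\sum e^{-\ell}\le1$. For a tuple $f$ with indices $k_l$ and a cutoff $t\le t_0$, form $g$ by changing to $\infty$ every index with $\log k_l>t$. Then $D(f,g)\le e^{-t}$ and
\[\ell(g)\le2s+2\sum_{l:\,\log k_l\le t}\log k_l .\]
Fix $M$ and let $t$ range over $2^{-i}t_0$, $0\le i<M$. For each $l$, the sum of $(\log k_l)/t$ over those cutoffs with $t\ge\log k_l$ is at most $2$. By averaging, some cutoff satisfies
\[\frac{sL+\ell(g)}t\le\kappa:=s\Big\{\frac{2^M(L+2)}{t_0}+\frac4M\Big\}.\]
So every $f$ lies in a ball with center $g$ and radius $r\ge r_0$ such that $r^\kappa\le e^{-sL-\ell(g)}$. Only finitely many centers occur. Keeping the largest such ball at each center gives a cover with $\sum_ir_i^\kappa\le e^{-sL}$. Hence $\limsup n^*/s\le4/M$ for every $M$.\hfill$\Box$

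\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37.
\item Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. \emph{Electron. J. Stat.}, 11.
\item Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. \emph{Biometrika}, 95.
\item de Boor, C. (2001). \emph{A Practical Guide to Splines}. Springer.
\item Guntuboyina, A. and Sen, B. (2013). Covering numbers for convex functions. \emph{IEEE Trans. Inform. Theory}, 59.
\item Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. \emph{Stochastic Process. Appl.}, 150.
\item Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. \emph{Ann. Statist.}, 38.
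\item Jalali, S. and Maleki, A. (2016). From compression to compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 40.
\item Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14.
\item Lian, H. (2011). Semiparametric Bayesian information criterion for model selection in ultra-high dimensional additive models. arXiv:1107.4861.
\item Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.
\item Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. \emph{IEEE Trans. Inform. Theory}, 66.
\item Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{J. Mach. Learn. Res.}, 13.
\item Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
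\item Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. \emph{IEEE Trans. Inform. Theory}, 63.
\item Schwarz, G. (1978). Estimating the dimension of a model. \emph{Ann. Statist.}, 6.
\item Stone, C. J. (1985). Additive regression and other nonparametric models. \emph{Ann. Statist.}, 13.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Stat.}, 6.
\item Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.
\item Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory}, 55.
\item Wang, H., Li, B. and Leng, C. (2009). Shrinkage tuning parameter selection with a diverging number of parameters. \emph{J. R. Stat. Soc. B}, 71.
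\item Wu, Y. and Verd\'u, S. (2010). R\'enyi information dimension: fundamental limits of almost lossless analog compression. \emph{IEEE Trans. Inform. Theory}, 56.
\item Zhang, Y., Liu, W. and Yang, Y. (2026). A unified descriptive-complexity framework for model selection under correlated designs. arXiv:2608.26618.
\end{list}

\end{document}
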